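# Breakdown of ensemble averageability in the spectra of Zipf networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extreme Laplacian eigenvalues of random scale-free networks are often replaced by their ensemble averages. We prove that this replacement fails for uniformly random simple networks whose degrees are drawn independently from a power law with exponent exactly 2 and minimum degree $k_0\ge3$, conditioned to be graphic. The degrees select a temperature $T\in(0,1)$ that remains random as the number of nodes $N$ grows. The algebraic connectivity approaches an explicit staircase function of $T$ when $T>1/2$ and is asymptotically confined to $[k_0-1,k_0]$ when $T<1/2$, so its variance does not vanish. The two gaps of the normalized Laplacian close as explicit random multiples of $1/\ln^2N$, and their ratio tends to 4.

---

Consensus rates, relaxation times and the stability of synchronous states are read from the ends of a network's Laplacian spectra [1]. When only the degree distribution is known, these eigenvalues must be estimated from an ensemble, and the estimate is useful only if most members of the ensemble agree. Kim and Motter [2] called a quantity *ensemble averageable* if its variance vanishes at large size. They studied simple connected networks with degree distribution proportional to $k^{-\gamma}$ for $k\ge k_0$. Their simulations, with $2.4\le\gamma\le5$, indicate that the Laplacian gap $\lambda_2$ and the extreme eigenvalues $\mu_2,\mu_N$ of the normalized Laplacian are averageable, and that $\mu_2$ and $2-\mu_N$ have the same statistics. They also argued that random $k_0$-regular graphs bound the average gaps from below.

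Does averageability last as long as the ensemble itself? Independent degrees are graphic with nonvanishing probability down to and including Zipf's exponent $\gamma=2$, but not below it [3,4]. To our knowledge, the extreme eigenvalues have not been determined at this end point. Later work has related the spectral edge to regions of minimum degree [5] and has found broad eigenvalue distributions in real and spatial networks [6]. In Erdős–Rényi graphs of logarithmic degree, small trees produce a deterministic staircase for the gap [7]. For prescribed degrees, the polylogarithmic mixing bounds of Ref. [8] exclude hubs as large as ours. The Fermi–Dirac approximation for link probabilities [9] was justified for dense graphs in Ref. [10], and in Ref. [11] for graphs with many more than $N\ln N\ln\ln N$ links. Zipf networks have only of order $N\ln N$ links. In models with independent links, infinite-mean weights produce $\gamma=2$ whatever their tail exponent [12], and they can make the size of the giant component random [13]. That tail exponent is a parameter chosen in advance.

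In this Letter, we show that at $\gamma=2$ the uniform ensemble generates such an exponent by itself, and that the exponent is random. We determine its law and its effect on the spectrum. As a result, $\lambda_2$ is not averageable, $\mu_2$ falls below the value for regular graphs, and the symmetry between $\mu_2$ and $2-\mu_N$ is broken. All statements are proved for exactly prescribed degrees.

Fix $k_0\ge3$ and let $P_d(k)=ck^{-2}$, $k\ge k_0$, be a probability distribution. The *Zipf ensemble* consists of $N$ independent degrees from $P_d$, conditioned to be graphic, and a uniformly chosen connected simple network with these degrees. Let $A$ be the adjacency matrix and $D$ the degree matrix. The eigenvalues of $D-A$ are $\lambda_1\le\dots\le\lambda_N$, and those of $D^{-1}(D-A)$ are $\mu_1\le\dots\le\mu_N$. We label nodes by *decreasing* degree, $d_1\ge\dots\ge d_N$, and measure the slack in the graphicality conditions by

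$$\Delta_r=\sum_j\min(d_j,r)-\sum_{i\le r}d_i .\tag{1}$$

For $0<T<1$ define

$$\kappa=\frac{\pi T}{\sin\pi T},\qquad \sigma(T)=1-\pi T\cot\pi T-\ln\kappa .\tag{2}$$

The function $\sigma$ has derivative $(\kappa^2-1)/T>0$ and increases from $0$ to $\infty$. Graphic sequences with $d_N\ge k_0$, given for infinitely many $N$, form a *Zipf family at temperature $T$* if:

(i) for each $k$, the fraction of nodes of degree $k$ tends to $P_d(k)$;

(ii) $\liminf\Delta_r/N>0$ for each fixed $r$;

(iii) $rd_r/(cN)\to1$ and $\Delta_r/(cN)\to\sigma(T)$ whenever $r\to\infty$ and $r/N\to0$.

Let $\rho_n$ be the largest adjacency eigenvalue among trees with $n$ nodes and degrees at most $k_0$. The values $0,1,\sqrt2,\sqrt3,\dots$ increase strictly to $2\sqrt{k_0-1}$. We write "whp" for "with probability tending to one."

**Theorem 1.** *Choose a uniformly random simple network with degrees from a Zipf family at temperature $T$, and put $n=\lfloor1/(1-T)\rfloor$. The network is connected whp. If $1/(1-T)$ is not an integer, then whp*

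$$k_0-\max(1,\rho_n)-o(1)\le\lambda_2\le k_0-\rho_n ,\tag{3}$$

*and the two bounds agree in the limit when $T>1/2$. For every $T$ and each fixed $m\ge0$, in probability,*

$$\mu_{1+m}\ln^2N\to\frac{\pi^2\kappa^2}{2}(2m)^2,\qquad(2-\mu_{N-m})\ln^2N\to\frac{\pi^2\kappa^2}{2}(2m+1)^2.\tag{4}$$

*In particular, $\mu_2/(2-\mu_N)\to4$.*

To describe random degrees, let $\Gamma_1<\Gamma_2<\cdots$ be a unit-rate Poisson process on $(0,\infty)$. Put $q_i=\sum_{k\ge i}P_d(k)$ and $S_r=\sum_{i\le r}(q_i-c/\Gamma_i)$.

**Theorem 2.** *The limit $S_\infty$ exists almost surely, and the event $\mathcal G=\{S_r>0\text{ for }1\le r\le\infty\}$ has positive probability. Conditionally on $\mathcal G$, define $T$ by $c\,\sigma(T)=S_\infty$. The law of $T$ has no atoms and charges every subinterval of $(0,1)$. In the Zipf ensemble, the limits (4) and*

$$\min(\lambda_2,k_0-1)\to k_0-\max(1,\rho_n)$$

*hold jointly in distribution with this random $T$. Consequently $\liminf_N\operatorname{Var}\lambda_2>0$.*

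The picture behind the proofs is as follows. Nodes $i$ and $j$ are linked with a Fermi–Dirac probability at energy $\ln(ij)$ and temperature $T$. Two nodes of small degree are thus linked with probability about $N^{-1/T}$, which limits the trees they can form and fixes $\lambda_2$. A step of the random walk reflects $\ln i$ about $\frac12\ln N$ and adds noise of variance $\kappa^2$. The even and odd modes of the resulting diffusion give Eq. (4).

We begin with the structure of the network. Fix a Zipf family, write $\ell=\ln N$, and let $h=2^M$ be the largest power of two not exceeding $N/\ell^3$. Nodes $i\le h$ are *heavy* and the others are *light*. The neighbors of $i$ form the set $\partial i$. The positive constants $C,\delta,\eta$ do not depend on $N$ and may change from line to line. We often use the fact that a limit valid along every sequence of choices is uniform in the choice.

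Let $s_r$ count the nodes of degree at least $r$. Conditions (ii) and (iii) give $d_i\asymp N/i$ for all $i$, and $\Delta_r\asymp N$ and $s_r\asymp N/r$ for $r\le h$. Suppose column $v$ of $A$ has $z_v$ zeros in its first $r$ entries and $o_v$ ones in the remaining entries. Then $\Delta_r=\sum_v\min(z_v,o_v)$. Equivalently, $\Delta_r$ counts the zeros of $A$ in $[1,r]\times[1,s_r]$ together with its ones in $(r,N]\times(s_r,N]$.

Our probabilistic input is the resampling step of the Curveball algorithm [14]. Let $a_{ij}(W)$ count the nodes of $W\setminus\{i,j\}$ adjacent to $i$ but not to $j$. We omit $W$ when it contains all nodes, so that $a_{ij}-a_{ji}=d_i-d_j$. For $i<j$ set

$$\tau_{ij}=a_{ji}/a_{ij}\le d_j/d_i,\qquad \xi_{ij}(W)=a_{ji}(W)-\tau_{ij}a_{ij}(W),$$

with $0/0=1$. Condition on everything except how the nodes adjacent to exactly one of $i,j$ are divided between the two. This division is uniform. If $W\setminus\{i,j\}$ is fixed by the conditioning, then $a_{ji}(W)$ is hypergeometric, and Hoeffding's inequality [15] gives

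$$\mathbb E\,\xi_{ij}(W)=0,\qquad\mathbb P\big(|\xi_{ij}(W)|>t\sqrt{\min(|W|,2d_i)}\big)\le2e^{-t^2/2}.\tag{5}$$

Since $0\le(1-\tau_{ij})a_{ij}(W)\le d_i-d_j$, we also have

$$-|\xi_{ij}(W)|-1\le|\partial i\cap W|-|\partial j\cap W|\le d_i-d_j+|\xi_{ij}(W)|+1.\tag{6}$$

By a union bound, with probability at least $1-e^{-\ell^2/3}$,

$$|\xi_{ij}(W)|\le\ell\sqrt{\min(|W|,2d_i)}\tag{7}$$

for all $i<j$ and all $W$ obtained by intersecting an interval with at most $\sqrt\ell$ sets $\partial v$ or their complements, where $v\ne i,j$.

Small degrees require an averaged estimate. Call a pair $u<v$ *bad* if $|\xi_{uv}(W)|>d_u^{2/3}$ for some interval $W$. Intervals cut at most $(2d_u)^2$ nonempty subsets out of the resampled nodes, so by Eq. (5) the pair is bad with probability at most $Cd_v^{-2}$. Hence $\Xi=\sum_{u<v\text{ bad}}d_v/v^2$ has bounded expectation.

**Lemma 1.** *Equation (7) implies, for $i<j\le h$ and $s>0$,*

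$$|\partial i\cap\partial j|\ge\delta d_j,\tag{8}$$

$$|\partial j\cap(s,N]|/d_j\le C(js/N)^{-\eta}+C\ell d_j^{-1/2}.\tag{9}$$

*Moreover, whp the number $\mathcal N(r,s)$ of ones of $A$ in $(r,N]\times(s,N]$ satisfies, for all $r,s>0$,*

$$\mathcal N(r,s)\le CN(rs/N)^{-\eta}.\tag{10}$$

*Proof.* The rows in $(j,Kj]$ contain at least $\delta N\ln(K/2)$ ones, of which at most $\Delta_j\le CN$ lie beyond column $s_j$. For a large constant $K$, at least $2js_j$ of them therefore lie in the first $s_j$ columns. By convexity, two of these rows, $i'$ and $j'$, have at least $s_j/K^2$ common neighbors. Use Eqs. (6) and (7) to replace $j'$ by $j$, with $W=\partial i'$, and then $i'$ by $i$, with $W=\partial j$. The loss is $O(\ell\sqrt{d_j})=o(d_j)$, which proves Eq. (8).

Next let $W=(s,N]$ and $Y_j=|\partial j\cap W|/d_j$. Each node of $W$ is equal or adjacent to at most $CN/s$ nodes. Averaging the definition of $\xi_{ij}(W)$ over any set $B\subset[1,j)$ thus gives

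$$\Big(1-\frac{CN}{s|B|}\Big)Y_j\le\frac1{|B|}\sum_{i\in B}\Big[\frac{\tau_{ij}d_i}{d_j}Y_i+\frac{\xi_{ij}(W)}{d_j}\Big].\tag{11}$$

Take $B=(j/2b,j/b]$, with the constant $b$ so large that $d_i\ge2d_j$ on $B$. We have $\tau_{ij}=(d_j-w)/(d_i-w)$ with $w=|\partial i\cap\partial j|+A_{ij}\ge\delta d_j$, so $\tau_{ij}d_i/d_j\le1-\delta/2$. Whenever $js/N$ exceeds a large constant, it follows that

$$Y_j\le(1-\delta/4)\max_{i\in B}Y_i+C\ell d_j^{-1/2}.$$

This can be iterated of order $\ln(js/N)$ times, and the errors form a geometric series. Since $Y_i\le1$, we obtain Eq. (9), where we may assume $\eta\le1$.

Finally take $s=N^{2/3}$, $j>s$ and $B=(\sqrt N,2\sqrt N]$. Taking expectations in Eq. (11) gives $\mathbb EY_j\le2\max_{i\in B}\mathbb EY_i\le CN^{-\eta/6}$. Hence $\mathcal N(N^{2/3},N^{2/3})\le N^{1-\eta/7}$ whp. Replace $\eta$ by $\eta/7$. The ones having an index at most $N^{2/3}$ are counted by summing Eq. (9), with total error $O(\ell N^{5/6})$. Since we may assume $rs\le N^2$, this proves Eq. (10). ∎

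Call a sequence of networks *typical* if it satisfies Eqs. (7) and (10) and has bounded $\Xi$. By Markov's inequality, a limit that holds along all typical sequences and their subsequences holds in probability. The next lemma shows that positive slack prevents neighborhoods from being nested.

**Lemma 2.** *There is $\epsilon>0$ such that, along typical sequences, $a_{ji}\ge\delta N/i$ and $\tau_{ij}\ge\delta$ whenever $i\le h$ and $i<j\le i^+:=\lfloor(1+\epsilon)i\rfloor+1$.*

*Proof.* In $\Delta_i=\sum_v\min(z_v,o_v)$, discard the columns outside $(\epsilon N/i,N/(\epsilon i)]$ and then the ones outside the rows $((1+\epsilon)i,i/\epsilon^2]$. By $z_v\le i$, the degree bounds and Eq. (10), the loss is $O(\epsilon^\eta N)$. Fix $\epsilon$ so that at least $\Delta_i/2$ remains.

The Cauchy–Schwarz inequality now gives $\sum_vz_vo_v\ge\delta Ni$ for the remaining terms. Thus $|\partial j'\setminus\partial i'|\ge\delta N/i$ for some $i'\le i$ and $j'\ge i^+$. Use Eqs. (6) and (7) to replace $i'$ by $i$, with $W=\partial j'$, and then $j'$ by $j$, with $W$ the complement of $\partial i$. The loss is $o(N/i)$. The bound on $\tau_{ij}$ follows from $a_{ij}\le d_i$. ∎

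We can now identify the network at each scale. Let

$$p_T(z)=\frac1{1+(\kappa z)^{1/T}},\qquad\int_0^\infty z^tp_T(z)\,dz=\frac{\pi T\,\kappa^{-1-t}}{\sin[\pi T(1+t)]}\tag{12}$$

for small $|t|$. Thus $p_T$ is a probability density, under which $\ln z$ has mean $\sigma(T)-1$ and variance $\kappa^2$.

**Lemma 3.** *Along a typical sequence, let $r\to\infty$ with $r=o(h)$, and put $s=cN/r$. If $i/r\to x\in(0,\infty)$, the function $y\mapsto A_{i,\lceil sy\rceil}$ converges weakly on bounded intervals to $p_T(xy)$. If also $j/r\to x'\in(x,\infty)$, then $\tau_{ij}\to(x/x')^{1/T}$.*

*Proof.* Pass to a subsequence along which the row $\lceil rx\rceil$ has a weak limit $p(x,\cdot)$ for every rational $x$. Equations (6) and (7) show that $p(x,\cdot)\ge p(x',\cdot)$ for $x<x'$, with $L^1$ distance at most $1/x-1/x'$. Hence $p$ extends to all $x$, and every row with $i/r\to x$ converges to $p(x,\cdot)$.

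For a compact interval $I\subset(0,\infty)$ put $G(y)=\int_IA_{\lceil rx\rceil,\lceil sy\rceil}\,dx$. Since $\Xi$ is bounded, only $o(s^2)$ pairs of columns in a compact range of $y$ are bad. For the other pairs $y<y'$, Eq. (6) gives

$$-o(1)\le G(y)-G(y')\le1/y-1/y'+o(1).$$

Therefore $p$ is nonincreasing in $y$. Also $G$ is close in $L^1$ to its averages over short intervals, so it converges *strongly* in $L^1_{\rm loc}$.

It follows that the product of rows $i$ and $j$ converges weakly to $p(x,\cdot)p(x',\cdot)$. Indeed, Eq. (6), with $W$ an interval intersected with $\partial j$, lets us replace row $i$ by the average of the rows in a short interval around it at arbitrarily small cost, and that average converges strongly. Equation (7) now shows that any limit point $\tau$ of $\tau_{ij}$ satisfies, for almost every $y$,

$$p(x',y)[1-p(x,y)]=\tau\,p(x,y)[1-p(x',y)].\tag{13}$$

Monotonicity and Eq. (10) give $p\le C(xy)^{-1-\eta}$. Equation (10) also prevents links from escaping to infinity, so condition (iii) passes to the limit:

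$$\int p\,dy=\frac1x,\qquad\int p\,dx=\frac1y,\qquad\iint_{x<a,\,y<1/a}(1-p)+\iint_{x>a,\,y>1/a}p=\sigma(T)\tag{14}$$

for every $a>0$. By Eq. (12), $p_T(xy)$ also satisfies these constraints, the last expression being $1+\int p_T(z)\ln z\,dz$. It remains to prove that $p=p_T$.

By Lemma 2, $\delta\le\tau\le1$ when $x'<(1+\epsilon)x$. Equation (13) then shows that the sets of $y$ on which $p(x,y)$ equals $0$ or $1$ do not depend on $x$. The second constraint in Eq. (14) forces them to be null. Taking logarithms in Eq. (13), we can write

$$g(x,y):=\ln\frac p{1-p}-\ln\frac{p_T}{1-p_T}=\phi(x)-\psi(1/y),$$

with $|\phi(x)-\phi(x')|\le C(1+|\ln(x/x')|)$. For almost every $y$, the second constraint and the decay of $p$ supply values $x\asymp1/y$ at which $p\ge\delta$, and others at which $p\le1/2$. Hence $|g|\le C(1+|\ln xy|)$.

Put $u=p-p_T$, so that $ug\ge4u^2$. For $a<b$, let $\tilde\phi,\tilde\psi$ agree with $\phi,\psi$ on $[a,b]$, and let both equal $\phi(a)$ below $a$ and $\phi(b)$ above $b$. Then

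$$\iint u\,[\tilde\phi(x)-\tilde\psi(1/y)]\,dx\,dy=0,$$

because the parts supported on $[a,b]$ contribute zero by the first two constraints, and the constant parts contribute zero by the third. Let $Q_a$ be the region in which $a$ lies between $x$ and $1/y$. We obtain

$$4\iint_{x,\,1/y\in[a,b]}u^2\le C\iint_{Q_a\cup Q_b}|u|\,(1+|\ln xy|).$$

The area-preserving map $(x,y)\mapsto(x/a,ay)$ carries $Q_a$ to $Q_1$. There the integrand is dominated by the integrable function $C\min\{1,(xy)^{-1-\eta}\}(1+|\ln xy|)$. The right side is therefore bounded, and $u\in L^2$. But then the rescaled $u$ tends to zero in $L^2_{\rm loc}$ as $a\to0$ or $a\to\infty$. By dominated convergence, the right side tends to zero as $a\to0$ and $b\to\infty$. Hence $u=0$, and Eq. (13) gives $\tau=(x/x')^{1/T}$. ∎

Links between light nodes are too rare to appear in this limit. We reach them by multiplying the ratios $\tau_{ij}$ across all scales, using switchings and ratios of graph counts in the spirit of Ref. [16].

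**Lemma 4.** *Whp the light nodes induce a forest whose trees have at most $n$ nodes. If $n<1/(1-T)$, then whp every $n$-node tree with degrees at most $k_0$ has two disjoint, mutually nonadjacent copies on the nodes of degree $k_0$.*

*Proof.* Let $Z(d)$ count the simple networks with degrees $d$, and let $\mathbf e_i$ be a unit vector. Fix $b=O(1)$ possible links between light nodes. In a network containing them, delete them and join each freed end in turn to the first node not already adjacent to it. This adds $2b$ units of degree at nodes of label $O(\ell^3)$. The operation is injective for each of the $\ell^{O(1)}$ possible lists of these nodes.

Adding a bounded number of units preserves (i)–(iii), and after re-sorting it changes labels $1\ll i\ll N$ by a factor $1+o(1)$. Lemma 3 therefore applies to every graphic sequence $d'$ that occurs below. Reattaching a neighbor of $i$ to $j$ can be done in $a_{ij}$ ways and undone in $a_{ji}+1$ ways, so

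$$Z(d'-\mathbf e_i+\mathbf e_j)\ge Z(d')\,\mathbb E_{d'}\Big[\frac{a_{ij}}{a_{ji}+1}\Big].$$

Move an extra unit first to $j=\lceil\ell^4\rceil$. The factor is at least $1$ because $d'_i>d'_j$. Then double its label until it reaches some $j\in[\sqrt N,2\sqrt N)$. By Lemma 3, each doubling gives a factor at least $2^{1/T}-o(1)$, uniformly. Move a second unit in the same way to $2j$.

Equation (5), with $W$ a single node, shows that link probabilities are monotone in the degree of either end. Comparison with the block $(3j,4j]\times(4j,5j]$ and Lemma 3 then show that $j$ and $2j$ are linked with probability at least $\delta$. Deleting this link removes both units at the cost of a factor $\delta$. After $b$ such rounds we conclude that the prescribed links are present with probability at most $N^{-b/T+o(1)}$. Since $n+1<n/T$ and $T<1$, a union bound excludes trees on $n+1$ light nodes and cycles on at most $n$.

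For the second assertion let $n\ge2$, the case $n=1$ being trivial. Let $X$ count the labeled copies of the tree on nodes of degree $k_0$. Each node lies in $O(1)$ copies, so it suffices to show that $X\ge\ell$ whp. Let $\mathcal B$ be the set of networks satisfying $X<\ell$, Eqs. (7) and (10), and any fixed bound on $\Xi$. By Eq. (10), for a large constant $R$ each of them has at least $\delta N$ nodes of degree $k_0$ whose neighbors all lie in $[1,R]$. Transform the network as follows.

1. Choose $n$ such nodes and join them according to the tree. Restore their degrees by deleting links to $[1,R]$ according to a fixed rule. This leaves $2(n-1)$ units of deficit in $[1,R]$.
2. Move each deficit along $i\to i^+\to\cdots$ until its label first exceeds $\sqrt N$. A move from $i$ to $j$ reattaches a neighbor of $j$ to $i$. It can be done in $a_{ji}$ ways and undone in $a_{ij}+1$ ways.
3. Pair the deficits in a fixed order. For a pair at $i,i'$, make one more move to distinct nonadjacent nodes $j\in(i,i^+]$ and $j'\in(i',i'^+]$, and link $j$ to $j'$. By Lemma 3, the number of choices of $(j,j')$ is of order $N$.

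The result has degrees $d$. Give each transformation the weight $N^{1-n}\prod(a_{ij}+1)^{-1}$, where the product runs over its moves. A resulting network has $O(\ell)$ copies of the tree. Specifying the copy, the deleted links and the pairs $(j,j')$, and undoing the moves, shows that it receives total weight $O(\ell)$.

Only $O(\ell)$ links change, while the counts $a_{ij},a_{ji}$ involved are at least $\delta\sqrt N$. We may therefore evaluate these counts in the original network, at the cost of an overall factor $1+o(1)$. By Lemmas 2 and 3, the product of the $\tau_{ij}$ along the route of one deficit is $N^{-1/(2T)+o(1)}$. Each member of $\mathcal B$ thus sends out weight at least $N^{n-(n-1)/T-o(1)}$. The exponent is positive, so $|\mathcal B|=o(Z(d))$. ∎

From now on, typical networks are also required to satisfy the first assertion of Lemma 4. They are connected, since any two heavy nodes have a common neighbor and every light tree has a heavy neighbor.

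We turn to the eigenvalues. The largest Laplacian eigenvalue behaves as in Ref. [2]: since $d_1\asymp N$ and $\|A\|^2\le\sum_id_i=O(N\ell)$, we have $\lambda_N/(d_1+1)\to1$. The other extremes are governed by the forms

$$\mathcal E_\pm(f)=\sum_{\text{links }uv}(f_u\mp f_v)^2 .$$

Let $B_0=\{1\}$ and $B_m=(2^{m-1},2^m]$, and let $\bar f_m$ be the mean of $f$ on $B_m$. For $U=B_{m-1}\cup B_m$ with $m\le M$, Eq. (8) gives

$$\delta N2^{-m}\sum_{i,j\in U}(f_i-f_j)^2\le\sum_v\sum_{i,j\in U\cap\partial v}(f_i-f_j)^2\le4|U|\sum_{i\in U}\sum_{v\in\partial i}(f_i\mp f_v)^2 .$$

Dividing by $|U|$ and summing over $m$, we find for either sign

$$\sum_{m\le M}\sum_{i\in B_m}d_i(f_i-\bar f_m)^2+N\sum_{m=1}^M(\bar f_m-\bar f_{m-1})^2\le C\mathcal E_\pm(f).\tag{15}$$

*Proof of Eq. (3).* Lemma 4 supplies two separated copies of a tree attaining $\rho_n$. Their Perron vectors span a plane on which the Rayleigh quotient of $D-A$ is at most $k_0-\rho_n$. This is the upper bound.

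For the lower bound, normalize $f$ by $f_1=0$ and $\mathcal E_+(f)=1$. Let $K\to\infty$ sufficiently slowly and put $R=2^K$. Among the nodes of degree at most $K$, let $V_0$ contain those whose neighbors all lie in $[1,R]$, and let $V_1$ contain the rest. These nodes have labels above $\delta N/K$. Hence $|V_1|\le CN(R/K)^{-\eta}$ by Eq. (10), and $|V_0|=N-o(N)$.

We first show that nodes of degree above $K$ are negligible. Equation (15) gives $\bar f_m^2\le Cm/N$, and therefore, for any $b_i\ge0$,

$$\sum_{i\le h}b_if_i^2\le C\max_{i\le h}\frac{b_i}{d_i}+\frac CN\sum_{i\le h}b_i\ln2i .\tag{16}$$

The right side tends to zero for each of three choices.

- For $b_i=1$, use $h\le N/\ell^3$.
- For $b_i=|\partial i\cap V_1|$, bound $b_i/d_i$ by $|V_1|/d_i$ if $i\le K^2$, and by Eq. (9) otherwise. The last sum in Eq. (16) is at most $K|V_1|\ln2R+C\sum_{m>K}m\,\mathcal N(2^{m-1},\delta N/K)=o(N)$.
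- For $b_i=\sum_{v\in\partial i,\,d_v>K}1/d_v$, we have $b_i\le d_i/K$. Equation (10) gives $\sum_{v\in B_m}\sum_{i\in\partial v}\ln2i\le CN\ln(N/2^m)$ for $2^m\le CN/K$, so the last sum is $O(NK^{-1}\ln K)$.

A light node with $d_v>K$ has fewer than $n$ light neighbors, so

$$f_v^2\le\frac4{d_v}\sum_{i\in\partial v,\,i\le h}\big[(f_v-f_i)^2+f_i^2\big].$$

Together these estimates give $\sum_{d_v>K}f_v^2=o(1)$ and $\sum_{v\in V_1}\sum_{u\in\partial v,\,d_u>K}f_u^2=o(1)$.

There are no links between $V_0$ and $V_1$. Let $\mathcal E_0$ and $\mathcal E_1$ be the contributions to $\mathcal E_+(f)$ of the links meeting $V_0$ and $V_1$. We claim that

$$\mathcal E_1\ge\mathcal E_+(f\mathbf 1_{V_1})-o(1)\ge(k_0-\rho_n)\sum_{V_1}f_v^2-o(1).\tag{17}$$

The first step follows from the estimates just made. The second is a Faber–Krahn inequality for the trees induced by $V_1$ (compare Ref. [17]). To prove it, lower each diagonal entry of $D$ on such a tree to $\max(k_0,\deg v)$, where $\deg v$ is the degree within the tree. Let $g>0$ be the ground state of $D-A$ on the tree, with eigenvalue $\lambda\ge0$. If $\deg v>k_0$, then $\sum_{u\sim v}(g_v-g_u)=\lambda g_v$, so some neighbor has $g_u\le g_v$. Remove the branch through $u$ and lower $D_{vv}$ by one. On the smaller tree $(D-A)g\le\lambda g$, so the lowest eigenvalue has not increased. Repetition ends at a tree with degrees at most $k_0$ and $D=k_0I$, which proves the claim.

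It remains to treat $V_0$. For $X\subset[1,R]$ with $k_0\le|X|\le K$, let $\nu_X$ count the nodes with $\partial v=X$. Apply Eq. (7) to the pair $i,i+1\notin X'$, with $W$ the set of nodes of degree $|X'|+1$ adjacent to all of $X'$. This gives

$$\nu_{X'\cup\{i+1\}}=\tau_{i,i+1}\,\nu_{X'\cup\{i\}}+O(\ell\sqrt N).$$

Put $w_1=1$ and $w_{i+1}=\tau_{i,i+1}w_i$. These exchanges connect all sets of a given size, $\delta\le\tau_{i,i+1}\le1$, and $\sum_{|X|=k}\nu_X\ge\delta N/K^2$ by (i). For slowly growing $K$ we conclude that, uniformly,

$$\nu_X=(1+o(1))\,c_{|X|}\prod_{i\in X}w_i$$

for some numbers $c_k>0$.

Let $\langle\cdot\rangle_k$ denote the average over $k$-element sets $X$ with weights $\prod_{i\in X}w_i$. Choose a constant $a$ so that $g=f-a$ satisfies $\langle g(X)\rangle_{k_0}=0$, where $g(X)=\sum_{i\in X}g_i$. We use two classical facts.

First, the logarithm of an elementary symmetric polynomial is concave on the positive orthant [18]. Differentiating twice along $w_i(1+tg_i)$ gives $\langle g(X)^2\rangle_k-\langle g(X)\rangle_k^2\le\langle\sum_Xg_i^2\rangle_k$.

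Second, independent Bernoulli variables conditioned on their sum increase stochastically with that sum. The random $k_0$-set can therefore be coupled to lie inside the random $k$-set [19]. The Cauchy–Schwarz inequality on the $k-k_0$ added elements gives $\langle g(X)\rangle_k^2\le(k-k_0)\langle\sum_Xg_i^2\rangle_k$. Adding the two bounds,

$$\langle g(X)^2\rangle_k\le(k-k_0+1)\Big\langle\sum_{i\in X}g_i^2\Big\rangle_k .\tag{18}$$

For a node with $\partial v=X$ and $|X|=k$, completing the square gives

$$\sum_{i\in X}(g_v-g_i)^2-(k_0-1)g_v^2\ge\sum_{i\in X}g_i^2-\frac{g(X)^2}{k-k_0+1}.$$

Sum this over $V_0$ with the weights $c_{|X|}\prod_Xw_i/\nu_X=1+o(1)$. The right side is nonnegative by Eq. (18), so

$$\mathcal E_0\ge(k_0-1-o(1))\sum_{V_0}(f_v-a)^2.\tag{19}$$

Node $1$ has at least $\delta N$ neighbors in $V_0$, and the sum of $f_v^2$ over them is at most $1$. With Eq. (19), this gives $Na^2=O(1)$. Subtracting $a$ on the $o(N)$ nodes outside $V_0$ therefore changes their sum of squares by $o(1)$. Equations (17) and (19) now yield

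$$[k_0-\max(1,\rho_n)]\sum_v(f_v-a)^2\le\mathcal E_0+\mathcal E_1+o(1)\le1+o(1),$$

which is the lower bound. ∎

*Proof of Eq. (4).* Relative to $\|f\|^2=\sum_id_if_i^2$, the forms $\mathcal E_+$ and $\mathcal E_-$ have eigenvalues $\mu_j$ and $2-\mu_j$. We compare $\ell^2\mathcal E_\pm$ with $\frac{\kappa^2}2\int_0^1F'^2$ on the functions in $L^2(0,1)$ with $F(1-t)=\pm F(t)$. The latter form has eigenfunctions $\cos\pi jt$, with $j$ even for $+$ and odd for $-$. Its eigenvalues are the limits in Eq. (4).

For the upper bounds, let $F$ be a finite combination of these eigenfunctions. Put

$$f_i=F(t_i),\qquad t_i=\frac12+\frac{2\ln i-\ln(cN)-(\sigma-1)}{2\ell}.$$

Then $t_i+t_j-1=\omega_{ij}/\ell$, where $\omega_{ij}=\ln[ij/(cN)]-(\sigma-1)$. Hence

$$f_i\mp f_j=F'(t_i)\,\omega_{ij}/\ell+O(\omega_{ij}^2/\ell^2).$$

Each dyadic block of rows has at most $CNe^{-\eta z}$ ones with $|\omega_{ij}|>z$. This follows from Eq. (10) for positive $\omega_{ij}$ and from counting entries for negative $\omega_{ij}$. By Lemma 3 and Eq. (12), all but $o(\ell)$ blocks therefore have $\sum A_{ij}\omega_{ij}^2=cN(\kappa^2+o(1))\ln2$, and every block has $\sum A_{ij}(1+\omega_{ij}^4)=O(N)$. Thus

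$$\mathcal E_\pm(f)=\frac{cN}{\ell}\Big[\frac{\kappa^2}2\int_0^1F'^2+o(1)\Big],\qquad\|f\|^2=cN\ell\Big[\int_0^1F^2+o(1)\Big].$$

The min-max principle gives the upper bounds.

For the lower bounds, take any $f$ with $\|f\|^2=O(N\ell)$ and $\mathcal E_\pm(f)=O(N/\ell)$. By Eq. (15), the piecewise linear functions with values $\bar f_m$ at $m/M$ are bounded in $H^1(0,1)$. Along a subsequence they converge uniformly to some $F\in H^1$.

The light nodes carry a negligible part of the norm. Root each light tree, and use $2|f_uf_v|\le f_u^2/\sqrt2+\sqrt2f_v^2$ when $u$ is the parent of $v$. Since $(d_v+1)/\sqrt2\le0.95\,d_v$, this gives the first inequality in

$$\sum_{v>h}d_vf_v^2\le C\mathcal E_\pm(f\mathbf 1_{(h,N]})\le C\mathcal E_\pm(f)+CN\ln\ell\,\max_m\bar f_m^2 .$$

The second follows from Eq. (15) and $\sum_{v>h}d_v=O(N\ln\ell)$. Consequently

$$\sum_id_i\,[f_i-F(\ln i/\ell)]^2=o(N\ell).\tag{20}$$

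Fix $\alpha>0$ and $K$, and consider the blocks with $N^\alpha\le2^m\le N^{1/2-\alpha}$. By Lemma 3, at least $\delta N$ links join $B_m$ to $B_{m'}$, where $m'=\lfloor\log_2N\rfloor-m$. Summing over these links and using Eq. (15), we get $N\sum_m(\bar f_m\mp\bar f_{m'})^2\le C\mathcal E_\pm(f)$. Since $\alpha$ is arbitrary, $F(1-t)=\pm F(t)$. A further use of Eq. (15) shows that the quantities

$$\Omega_m=\sum_{i\in B_m}d_i(f_i-\bar f_m)^2+\sum_{|\log_2j-m'|\le K}d_j(f_j\mp\bar f_m)^2$$

have sum $O(\mathcal E_\pm(f))$.

We bound the energy from below by a test flow, as in Thomson's principle. Regard $A$ and $f$ as step functions of real indices. Take a smooth $\psi$ with compact support in $(0,\frac12)$, and a continuous $\chi$ with compact support in $(0,\infty)$ and $\int\chi p_T=0$. Choose $\alpha$ and $K$ to cover these supports, and put

$$J(x,y)=\psi\Big(\frac{\ln x}\ell\Big)\chi\Big(\frac{xy}{cN}\Big),\qquad I=\iint JA\,[f(x)\mp f(y)]\,dx\,dy .$$

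Each link occurs at most once in this integral. The Cauchy–Schwarz inequality and Lemma 3 give

$$I^2\le\mathcal E_\pm(f)\,cN\ell\Big[\int\psi^2\int\chi^2p_T+o(1)\Big].$$

To evaluate $I$, replace $A$ by $p_T(xy/cN)$. On the strip $x\in B_m$, write $f(x)\mp f(y)=[f(x)-\bar f_m]\mp[f(y)\mp\bar f_m]$. Lemma 3 applies to every row and, by symmetry, to every column involved. It shows that the integral of $J(A-p_T)$ along a row or column of the strip is $o(1)$ times the degree of that node, uniformly. The replacement therefore costs $o(1)\sum_m\sqrt{N\Omega_m}=o(N)$.

After the replacement, the term containing $f(x)$ vanishes because $\int\chi p_T=0$. In the other term, substitute $z=xy/(cN)$ and expand $\psi$ to first order in $\ln z/\ell$. Equation (20), the symmetry of $F$ and an integration by parts give

$$I=cN\int\chi(z)p_T(z)\ln z\,dz\int\psi F'+o(N).$$

Optimizing over $\chi$ produces the variance $\kappa^2$ of $\ln z$. Optimizing also over $\psi$, we obtain

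$$\liminf\frac{\ell\,\mathcal E_\pm(f)}{cN}\ge\kappa^2\int_0^{1/2}F'^2=\frac{\kappa^2}2\int_0^1F'^2 .$$

Apply this to combinations of the lowest $m+1$ eigenvectors, chosen orthogonal with $\|f\|^2=cN\ell$. Their energies are $O(N/\ell)$ by the upper bounds, and their limits are orthonormal by Eq. (20). The min-max principle gives the matching lower bounds and completes the proof of Theorem 1. ∎

We now let the degrees be random. The sums $S_r$ and their connection with graphicality go back to Arratia and Liggett [3].

*Proof of Theorem 2.* Before conditioning, the ordered degrees can be realized as $d_i=\max\{k:q_k\ge\Gamma_i/\Gamma_{N+1}\}$. We have $c/q_k=k+O(1)$, and almost surely $\Gamma_i=i+O(i^{2/3})$. Hence $S_r$ converges, $d_i=c\Gamma_{N+1}/\Gamma_i+O(1)$, and $s_k=Nq_k+O((N/k)^{2/3})$ for $k\le N$. Since $\sum_j\min(d_j,r)=\sum_{k\le r}s_k$, it follows that

$$\Delta_r=NS_r+O\big(N^{2/3}(r^{1/3}+\ell)\big).$$

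By the Erdős–Gallai theorem [20], a sequence with even sum is graphic exactly when $\Delta_r\ge r$ for all $r$ with $d_r\ge r$. Such $r$ are $O(\sqrt N)$. Given the other points, $\Gamma_1$ is uniform on $(0,\Gamma_2)$, so no $S_r$ with $r\le\infty$ has an atom. Almost surely, then, the inequalities hold for all large $N$ on $\mathcal G$ and fail for all large $N$ off it. On $\mathcal G$, the sequences with even sum satisfy (i)–(iii) with $c\,\sigma(T)=S_\infty$.

Given $\Gamma_1,\dots,\Gamma_R$ and $\Gamma_{N+1}$, the remaining unordered degrees are independent, with a law tending to $P_d$. The sum is therefore even with conditional probability tending to $1/2$. Since $R$ is arbitrary, parity is asymptotically independent of the Poisson process.

For positivity and support, consider the series $\sum_i[q_i-c/(c/q_i+t)]$ with $t>0$. Its terms are positive, and its sum increases continuously from $0$ to $\infty$ with $t$. With positive probability, $\Gamma_i$ is as close as we wish to $c/q_i+t$ for all $i\le R$. Given this, $\Gamma_R=R+O(1)$, so $\sum_{i>R}|q_i-c/\Gamma_i|$ tends to zero in probability as $R\to\infty$. Thus $\mathcal G$ has positive probability jointly with $S_\infty$ lying in any prescribed subinterval of $(0,\infty)$.

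The limit laws now follow from Theorem 1, which also shows that conditioning on connectedness has no asymptotic effect. Finally, $\operatorname{Var}\lambda_2\ge\operatorname{Var}\min(\lambda_2,k_0-1)$, and the limit of this minimum takes each of the values $k_0-1,\ k_0-\sqrt2,\ k_0-\sqrt3,\dots$ with positive probability. ∎

These fluctuations pass directly to the dynamics. The synchronizability ratios studied in Ref. [2] are $\hat R_\lambda=\lambda_N/[(d_1+1)\lambda_2]$ and $R_\mu=\mu_N/\mu_2$. In the Zipf ensemble $\hat R_\lambda=(1+o(1))/\lambda_2$ whp, so $\hat R_\lambda$ is not averageable. For the normalized coupling,

$$\frac{R_\mu}{\ln^2N}\to\frac{\sin^2\pi T}{\pi^4T^2}$$

in distribution, and the limit has support $[0,\pi^{-2}]$. Two independent networks of the same large size therefore differ in $R_\mu$ by more than any prescribed factor with probability bounded away from zero.

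Although the degree distribution does not predict these eigenvalues at $\gamma=2$, one further number largely does. The temperature can be computed from the degrees alone, by solving $\sigma(T)=\Delta_r/(cN)$ at $r=\lfloor\sqrt N\rfloor$. It is sensitive to a single node: lowering $d_1$ by an amount of order $N$, while keeping it the largest degree, raises $\Delta_r$ by the same amount. Through $T$, one hub thus affects which trees occur among the least connected nodes. As $T\to1$, the staircase descends to $k_0-2\sqrt{k_0-1}$, the regular-graph value proposed as a lower bound in Ref. [2].

Our results concern the exponent $\gamma=2$ and do not conflict with the evidence for averageability at $\gamma>2$. For $T<1/2$ we have confined $\lambda_2$ asymptotically to $[k_0-1,k_0]$ without identifying its limit. That limit, and the crossover as $\gamma$ approaches $2$ with growing $N$, remain open.

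---

[1] M. Barahona and L. M. Pecora, Phys. Rev. Lett. **89**, 054101 (2002); A. E. Motter, C. Zhou, and J. Kurths, Phys. Rev. E **71**, 016116 (2005).

[2] D.-H. Kim and A. E. Motter, Phys. Rev. Lett. **98**, 248701 (2007); arXiv:0705.1175.

[3] R. Arratia and T. M. Liggett, Ann. Appl. Probab. **15**, 652 (2005).

[4] C. I. Del Genio, T. Gross, and K. E. Bassler, Phys. Rev. Lett. **107**, 178701 (2011).

[5] A. N. Samukhin, S. N. Dorogovtsev, and J. F. F. Mendes, arXiv:0706.1176; A. Dogon and G. Maor, arXiv:2611.09732.

[6] N. Carlson, D.-H. Kim, and A. E. Motter, arXiv:1111.6118; M. Garrod and N. S. Jones, arXiv:1805.06797.

[7] R. Ducatez and R. Rivier, arXiv:2309.17292.

[8] L. Addario-Berry, B. Reed, and C. Yap, arXiv:2605.16511.

[9] J. Park and M. E. J. Newman, Phys. Rev. E **68**, 026112 (2003).

[10] S. Chatterjee, P. Diaconis, and A. Sly, Ann. Appl. Probab. **21**, 1400 (2011).

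[11] B. Mehrdad, arXiv:2611.02187.

[12] T. Britton, M. Deijfen, and A. Martin-Löf, J. Stat. Phys. **124**, 1377 (2006).

[13] L. Andreis, L. Avena, R. S. Hazra, and E. Matteini, arXiv:2610.29564.

[14] N. D. Verhelst, Psychometrika **73**, 705 (2008); G. Strona *et al.*, Nat. Commun. **5**, 4114 (2014).

[15] W. Hoeffding, J. Am. Stat. Assoc. **58**, 13 (1963). A hypergeometric variable with $m$ draws deviates from its mean by more than $t$ with probability at most $2e^{-2t^2/m}$.

[16] B. D. McKay, Congr. Numer. **33**, 213 (1981); A. Liebenau and N. Wormald, J. Eur. Math. Soc. **26**, 1 (2024).

[17] T. Bıyıkoğlu and J. Leydold, J. Combin. Theory Ser. B **97**, 159 (2007).

[18] M. Marcus and L. Lopes, Canad. J. Math. **9**, 305 (1957).

[19] B. Efron, Ann. Math. Statist. **36**, 272 (1965); V. Strassen, *ibid.* **36**, 423 (1965).

[20] P. Erdős and T. Gallai, Mat. Lapok **11**, 264 (1960). The slack in their $r$th inequality equals $\Delta_r-r$ when $d_r\ge r$ and is nondecreasing once $d_r<r$.
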